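# The discrete Nerlove-Arrow model with several capital goods and no concavity: Exact turnpike solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend the finite-horizon solution of Artzrouni and Cassagnard (2010) from one capital good and a concave payoff to $d$ goods and a locally bounded, upper semicontinuous payoff, at any discount rate $r\ge0$. We assume that net profit falls at least linearly at infinity and has no peak on the boundary of the orthant. Some optimal path then consists of an entry, a stay at exactly one stock (the turnpike), and an exit. For bounded initial stocks and long horizons the turnpike can be taken from a fixed finite set, each of whose elements has an entry and an exit that do not depend on the horizon.

In a box whose sides take $D$ periods of depreciation to cross, the worst-case length of the entry and of the exit is exactly $2D^d$. For supermodular payoffs it is exactly $2d(D-1)+2$. For concave payoffs with a fixed common depreciation rate the two phases differ. The worst entry has length $2^{\Theta(d)}D$ (for $D\ge3$ and large $d$), whereas the exit can last a constant times $D^{d-4}$ periods (for fixed $d\ge5$ and large $D$). With one good and an S-shaped payoff, the whole path is explicit in terms of a single number.

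**Keywords:** Nerlove-Arrow, irreversible investment, non-concave optimization, turnpike.

**JEL Classification:** C61, O21.

## 1 Introduction

Nerlove and Arrow (1962) studied a firm that buys a depreciating stock, called goodwill, in order to maximize its discounted profit. The stock can be increased at will but cannot be sold. The same description fits many kinds of capital, and a firm usually holds several of them.

Artzrouni and Cassagnard (2010, Proposition 3) solved the discrete finite-horizon problem for one good and a differentiable concave payoff. When the horizon is long, their optimal path reaches a turnpike, stays exactly on it, and leaves it a fixed number of periods before the end. Their proof rests on concavity, and they leave open what happens for other payoffs.

Non-concave problems of this type have mostly been studied with one state variable. Spence and Starrett (1975) and Sethi (1977) give conditions under which a target should be approached as fast as possible. Rapaport and Cartigny (2004) allow competing targets in continuous time. The closest result we know is that of Kamihigashi and Roy (2006), for one good, an infinite horizon, linear utility and an increasing upper semicontinuous technology. They show that every optimal path either tends to zero or reaches a positive steady state in finite time.

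With several goods, myopic policies are optimal when the static optimum is within immediate reach (Veinott, 1965). General turnpike theorems give proximity to the turnpike, under assumptions such as concavity, little discounting or genericity (McKenzie, 1976; Zaslavski, 2006). With heavy discounting, general concave models can have arbitrarily complicated optimal dynamics (Boldrin and Montrucchio, 1986).

We show that the exact finite-horizon structure found by Artzrouni and Cassagnard holds for any number of goods and any discount rate, without concavity, monotonicity or continuity of the payoff. Besides upper semicontinuity and local boundedness, we need two conditions that generalize their non-triviality assumptions.

We also determine how long the entry and the exit can last. Complementarity between the goods makes both short. Concavity makes the entry linear in the logarithmic size of the region visited. The exit for a concave payoff can still grow like a power of that size whose exponent is within four of the general worst case.

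Section 2 formulates the model. Section 3 gives the assumptions and two preliminary results. Section 4 contains the solution (Proposition 3) and the bounds on the durations (Proposition 4). Section 5 gives explicit formulas for one good, and Section 6 discusses what remains open. Proofs are in the Appendix.

## 2 The model with several capital goods

### 2.1 Formulation

A stock is a vector $K=(K^{(1)},\dots,K^{(d)})\in\mathbb R^d_+$. Good $i$ has unit price $\beta_i>0$ and depreciation rate $\delta_i\in(0,1)$. The discount rate is $r\ge0$. We set

$$q_i=1-\delta_i,\qquad Q=\operatorname{diag}(q_1,\dots,q_d),\qquad \alpha=\frac1{1+r}.$$

We write $|x|$ for the maximum norm, $\mathbf 1$ for the vector of ones, and $x\vee y$, $x\wedge y$ for the coordinatewise maximum and minimum. The relation $x\gg y$ means strict inequality in every coordinate. We write

$$x\to y\quad\text{when}\quad y\ge Qx,$$

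that is, when $y$ can follow $x$. In particular $x\to x$ for every $x$.

The horizon has $k$ periods, and $n=k-1\ge1$ is the last date. A *path* is a sequence $K_0\to K_1\to\dots\to K_n$. Its expenditures are $z_m=\beta\cdot(K_{m+1}-QK_m)$ for $m<n$, and $z_n=0$. Given $K_0$ and a payoff $\pi:\mathbb R^d_+\to\mathbb R$, the problem is

$$W_k(K_0)=\max\sum_{m=0}^{n}\alpha^m\big(\pi(K_m)-z_m\big).\tag{1}$$

For $d=1$ this is problem (5) of Artzrouni and Cassagnard (2010).

### 2.2 Net profit and loss

Following Nerlove and Arrow we introduce the net profit $J$. We also define a terminal cost $c$ and an annuity factor $\sigma_n$:

$$J(K)=\pi(K)-\sum_i\beta_i(r+\delta_i)K^{(i)},\qquad c(K)=\beta\cdot QK,\qquad \sigma_n=\sum_{m=1}^n\alpha^m .$$

Collecting the terms in each $K_m$ shows that the sum in (1) equals

$$\pi(K_0)+c(K_0)+\sum_{m=1}^n\alpha^mJ(K_m)-\alpha^nc(K_n).\tag{2}$$

Under the assumptions below $J$ has a maximum $\bar J$. Put $L=\bar J-J\ge0$. A path is optimal exactly when it minimizes the *loss*

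$$\mathcal L=\sum_{m=1}^n\alpha^mL(K_m)+\alpha^nc(K_n).\tag{3}$$

## 3 Assumptions and preliminary results

### 3.1 Assumptions

A stock $a$ is a *peak* if $J(y)\le J(a)$ for every $y\gg Qa$. Throughout the paper we assume the following.

- **A1.** The payoff $\pi$ is upper semicontinuous and bounded on bounded sets.
- **A2.** There are constants $C_0$ and $\gamma>0$ with $J(K)\le C_0-\gamma|K|$ for all $K$.
- **A3.** No peak has a zero coordinate.

For $d=1$, A3 says that $\bar J>J(0)$. If moreover $\pi$ is concave and differentiable, A2 and A3 amount to $\pi'(\infty)<\beta(r+\delta)<\pi'(0)$, which is condition (37) of Artzrouni and Cassagnard. For any $d$, A3 holds for instance when $\pi$ is non-negative and vanishes if some good is absent, while $J$ is positive somewhere.

By A1 and A2 the loss is lower semicontinuous and coercive. The optimal paths therefore form a non-empty compact set.

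The payoff is *supermodular* (the goods are complements) if $\pi(x\vee y)+\pi(x\wedge y)\ge\pi(x)+\pi(y)$ for all $x,y$. Every payoff is supermodular when $d=1$.

### 3.2 The shape of an optimal path

A *shortcut* in a sequence $x_0\to x_1\to\cdots$ is a pair $i,j$ with $j\ge i+2$ and $x_i\to x_j$. A sequence with no shortcut is *direct*.

**Proposition 1.** *For every $K_0$ and $n$ there are an optimal path and dates $1\le s\le t\le n$ with the following properties.*

1. *We have $K_s=\dots=K_t$. The **entry** $(K_0,\dots,K_s)$ and the **exit** $(K_t,\dots,K_n)$ are direct.*
2. *If $\pi$ is supermodular, then $K_1\ge K_2\ge\dots\ge K_n$.*
3. *If $\pi$ is concave and $1\le m\le s-2$, then no convex combination $y$ of $K_{m+1},\dots,K_s$ satisfies $y\gg QK_m$.*

*Proof.* See Appendix A.1. □

The proof takes shortcuts and spends the time saved at one well-chosen stock. Removing pieces of a walk and repeating a loop is a standard device for max-plus systems on finite graphs (see Charron-Bost, Függer and Nowak, 2012). With discounting, the difficulty is to find one stock that works for all shortcuts on both sides of it. Part 2 uses the lattice method of Topkis (1978).

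### 3.3 Confinement to a box

For $b\gg0$ and an integer $D\ge1$, we call $B=\{K:Q^Db\le K\le b\}$ a *box of depth $D$*. It is the union of the $D^d$ *cells*

$$\prod_{i=1}^d\big[q_i^{h_i+1}b^{(i)},\,q_i^{h_i}b^{(i)}\big],\qquad h\in\{0,\dots,D-1\}^d.$$

Any two points $x,y$ of one cell satisfy $x\to y$. Consequently

$$\text{a direct sequence has at most two terms in any cell.}\tag{4}$$

**Proposition 2.** *For every $M>0$ there are an integer $\ell\ge1$ and a box $B$ such that, whatever the horizon, every optimal path with $|K_0|\le M$ satisfies $K_m\in B$ for $\ell\le m\le n$.*

*Proof.* See Appendix A.2. □

## 4 Main result

Fix $M$, take $\ell$ and $B$ from Proposition 2, and let $D$ be the depth of $B$. Put $N=\ell+2D^d$. Choose one maximizer of $J$ in each cell of $B$, and let $\mathcal A$ be the resulting finite set. For $a\in\mathcal A$ define

$$E_a(K_0)=\min\Big\{\sum_{m=1}^N\alpha^m\big(L(x_m)-L(a)\big):\ K_0\to x_1\to\dots\to x_N=a\Big\},\tag{5}$$

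$$X_a=\min\Big\{\sum_{j=1}^N\alpha^{j-N}\big(L(y_j)-L(a)\big)+c(y_N):\ a\to y_1\to\dots\to y_N\Big\}.\tag{6}$$

We set $E_a(K_0)=+\infty$ if (5) is infeasible. Otherwise both minima are attained, by A1 and A2. Neither problem involves the horizon, and (6) does not involve $K_0$.

**Proposition 3.** *Assume A1–A3. Let $|K_0|\le M$ and $n=k-1\ge2N$.*

1. *The maximized payoff is*
$$W_k(K_0)=\pi(K_0)+c(K_0)+\max_{a\in\mathcal A}\big\{J(a)\sigma_n-E_a(K_0)-\alpha^nX_a\big\}.\tag{7}$$

2. *If $a$ attains this maximum and $(x_m)$, $(y_j)$ solve (5), (6), then an optimal path is*
$$K_m=\begin{cases}x_m,&1\le m\le N,\\ a,&N\le m\le n-N,\\ y_{m-n+N},&n-N<m\le n.\end{cases}\tag{8}$$

3. *For fixed $K_0$, the horizons for which a given $a$ attains the maximum form an interval. Hence one turnpike, one entry and one exit serve for all sufficiently long horizons, and $W_k(K_0)$ is then exactly an affine function of $\sigma_{k-1}$.*

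4. *Beyond a horizon that is the same for all $|K_0|\le M$, every maximizing $a$ is a peak.*

*Proof.* See Appendix A.3. □

We next ask how long the entry and the exit of Proposition 1 can be. The *length of the entry in a box* is the number of dates $1\le m\le s$ at which $K_m$ lies in that box. The length of the exit is defined likewise with $t\le m\le n$.

We say that a payoff satisfying A1–A3 *forces an entry of length $S$ at depth $D$* if there are an initial stock and distinct points $x_1,\dots,x_S$ in one box of depth $D$ such that, for every $n\ge S$, the only optimal path is

$$(K_1,\dots,K_n)=(x_1,x_2,\dots,x_S,x_S,\dots,x_S).$$

It *forces an exit of length $S$* if the same holds with $(x_1,\dots,x_1,x_2,\dots,x_S)$.

**Proposition 4.** *Assume A1–A3. The upper bounds below hold for the path of Proposition 1, for every horizon, every initial stock and every box of depth $D$. The examples are at depth $D$ and exist for all prices and every $r\ge0$.*

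1. ***General payoffs.*** *The entry and the exit each have length at most $2D^d$. Some payoff forces an entry of this length, and some payoff forces an exit of this length.*

2. ***Supermodular payoffs.*** *The same statements hold within this class, with $2d(D-1)+2$ in place of $2D^d$.*

*In parts 3 and 4 all goods have the same depreciation rate $\delta=1-q$.*

3. ***Concave payoffs, entry.*** *The entry has length at most*
$$2+\frac{dD\ln(1/q)}{\ln(1+\delta^d)}.\tag{9}$$
*Let $\Omega=\lceil4^{4/q}\rceil$. If $D\ge3$ and $d\ge2\Omega$, some concave payoff forces an entry of length $(D-2)\,2^{\lfloor d/(2\Omega)\rfloor}$.*

4. ***Concave payoffs, exit.*** *If $d\ge5$, there is a constant $C=C(d,\delta)$ such that for every $D\ge C$ some concave payoff forces an exit of length at least $(D/C)^{d-4}$.*

*Proof.* See Appendix A.4. □

Thus for concave payoffs and fixed $d$ the entry is at most linear in $D$, while the exit can be superlinear as soon as $d\ge6$.

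## 5 Application

### 5.1 One capital good

With one good, purchases can be located exactly. Local maximizers are understood in the weak sense.

**Proposition 5.** *Let $d=1$ and assume A1–A3.*

1. *On the path of Proposition 1, a purchase at a date $m\ge1$ occurs only if $[K_{m+1},K_m]$ contains a positive local maximizer of $J$.*

*Suppose in addition that $J$ has only one local maximizer $K^*$ in $(0,\infty)$, and put*
$$\Phi_n(y)=\beta qy+\sum_{j=0}^{n-1}(1+r)^jL\big(\min\{K^*,q^{-j}y\}\big).$$

2. *For every $n$ and $K_0$, if $y$ minimizes $\Phi_n$ on $[q^nK_0,\infty)$, then an optimal path is*
$$K_m=\max\big\{q^mK_0,\ \min\{K^*,q^{m-n}y\}\big\},\qquad 1\le m\le n.\tag{10}$$

3. *The function $\Phi_\infty=\lim_n\Phi_n$ has a minimizer $y^*\in(0,K^*]$. There is an $n_0$, independent of $K_0$, such that one may take $y=y^*$ whenever $n\ge n_0$ and $q^nK_0\le y^*$.*

*Proof.* See Appendix A.5. □

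Formula (10) is a most rapid approach path in the sense of Spence and Starrett (1975). It covers every payoff satisfying A1–A3 that is strictly convex up to some level and strictly concave beyond it.

For a strictly concave payoff the optimal path is unique. In the setting of Artzrouni and Cassagnard, (10) therefore gathers their cases C1, C2a and C2b in one expression, with $y^*=q^{p^*-1}c_{p^*}$ in their notation.

### 5.2 Increasing returns with saturation

Consider

$$\pi(K)=\mu\,(\min\{K,\bar K\})^{\lambda},\qquad \lambda>1,\qquad \mu\bar K^{\lambda-1}>\beta(r+\delta).$$

Here $K^*=\bar K$. The function $\Phi_\infty$ is concave between consecutive points $q^p\bar K$, $p=0,1,\dots$, so one of these points minimizes it. With $\theta=\alpha q^\lambda$, summing geometric series gives

$$\alpha^{p+1}\big[\Phi_\infty(q^{p+1}\bar K)-\Phi_\infty(q^p\bar K)\big]=\frac{\mu\bar K^\lambda(1-q^\lambda)(1-\theta^{p+1})}{1+r-q^\lambda}-\beta\delta\bar K .$$

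The right-hand side increases with $p$. We may therefore take $y^*=q^p\bar K$ with

$$p=\left\lfloor\frac{\ln(1-\omega)}{\ln\theta}\right\rfloor,\qquad \omega=\frac{\beta\delta(1+r-q^\lambda)}{\mu\bar K^{\lambda-1}(1-q^\lambda)}.$$

We have $\omega<1$ because $1-q^\lambda\ge\delta$. For long horizons the firm holds the saturation stock and lets it decay during the last $p$ periods.

Take for example $\beta=0.4$, $\delta=0.3$, $r=0.25$, $\lambda=2$, $\mu=0.25$, $\bar K=1$ and $K_0=0$. Then $p=1$ and $\Phi_\infty(y^*)=0.2575$, while $\Phi_n(0)=0.12(1.25^n-1)$. By piecewise concavity $\Phi_n$ is minimized at one of $0,q^{n-1},\dots,q,1$. For $k\le6$ it is thus optimal never to invest. For $k\ge7$ it is optimal to hold $K_1=\dots=K_{k-2}=1$ and to end at $K_{k-1}=0.7$.

## 6 Discussion

Proposition 3 describes one optimal path, and in general it cannot describe all of them. If $J$ is concave with a flat top, an optimal path may alternate between nearby maximizers. Assumption A3 cannot simply be dropped either. With one good and a strictly decreasing $J$, a positive stock decays without ever becoming constant.

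For a general payoff, (5) and (6) are finite problems rather than closed forms, and the constants of Proposition 2 come from a compactness argument. The examples of Proposition 4 show that the solutions of these problems can be intricate even when the payoff is concave.

For the worst exit with concave payoffs we have located the exponent of $D$ only between $d-4$ and $d$. We have not treated a limit on total expenditure, which the rearrangement behind Proposition 1 need not respect.

## A Appendix

### A.1 Proof of Proposition 1

*Choice of a path.* Among the optimal paths choose one that minimizes the sum of all coordinates of $K_1,\dots,K_n$.

Suppose that $\pi$ is supermodular and $n\ge2$. Both sequences

$$K^+=(K_1\vee K_2,\dots,K_{n-1}\vee K_n,\ K_n),\qquad K^-=(K_1,\ K_1\wedge K_2,\dots,K_{n-1}\wedge K_n)$$

are feasible continuations of $K_0$. Optimality gives

$$\mathcal L(K^+)-\mathcal L(K)=\sum_{m=1}^{n-1}\alpha^m\big[L(K_m\vee K_{m+1})-L(K_m)\big]\ge0 .$$

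Since $c$ is increasing and $L$ is submodular,

$$\mathcal L(K^-)-\mathcal L(K)\le\sum_{m=1}^{n-1}\alpha^{m+1}\big[L(K_m\wedge K_{m+1})-L(K_{m+1})\big]\le-\alpha\big[\mathcal L(K^+)-\mathcal L(K)\big]\le0 .$$

So $K^-$ is optimal. As $K^-\le K$, our choice forces $K^-=K$, that is, $K_1\ge\dots\ge K_n$. The changes made below only delete or repeat terms, so they preserve this property. This will prove part 2.

*Choice of the turnpike.* Return to a general payoff. For $1\le m\le n$ let

$$\Theta_m=\sum_{i=1}^{m-1}\alpha^i\big[L(K_{i+1})-L(K_i)\big].$$

Let $s$ be the first date at which $\Theta_m$ is minimal. Put $a=K_s$, $g_m=L(K_m)-L(a)$ and, to begin with, $t=s$. Define

$$u_m=\sum_{i=m}^s\alpha^{i-m}g_i\quad(1\le m\le s),\qquad v_m=\sum_{i=t}^m\alpha^{i-m}g_i\quad(t\le m\le n).$$

Since $g_s=0$,

$$u_m-u_{m+1}=\sum_{i=m}^{s-1}\alpha^{i-m}(g_i-g_{i+1})=\alpha^{-m}(\Theta_m-\Theta_s),$$

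$$v_{m+1}-v_m=\sum_{i=s}^{m}\alpha^{i-m}(g_{i+1}-g_i)=\alpha^{-m}(\Theta_{m+1}-\Theta_s).$$

Therefore

$$u_1>u_2>\dots>u_s=0,\qquad 0=v_t\le v_{t+1}\le\dots\le v_n.\tag{11}$$

Up to a constant, the loss is $\sum_m\alpha^mg_m+\alpha^nc(K_n)$.

*Part 1.* Given a shortcut $K_i\to K_j$ in the entry or in the exit, delete $K_{i+1},\dots,K_{j-1}$ and lengthen the stay at $a$ by $j-i-1$ periods. The result is a path with the same horizon and the same final stock.

If the shortcut is in the entry, the loss changes by $\alpha^{i+1}(u_j-u_{i+1})<0$. This contradicts optimality, so the entry is direct.

If it is in the exit, the contribution of the dates $t,\dots,j-1$ changes from $\alpha^{j-1}v_{j-1}$ to $\alpha^{j-1}v_i$. By (11) and optimality, $v_i=v_{j-1}$ and the new path is optimal. Replace $t$ by $t+j-i-1$. Since $v_m=g_m+v_{m-1}/\alpha$, the new sequence $v$ is the old one with $v_{i+1},\dots,v_{j-1}$ deleted. Thus (11) still holds, the entry is unchanged, and the exit is shorter. After finitely many repetitions the exit is direct.

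*Part 3.* Suppose that a convex combination $\sum_{j=m+1}^s\lambda_jK_j$ is $\gg QK_m$. Multiply the weights by $1-\varepsilon$ and add $\varepsilon$ to the weight of $K_s$. For small $\varepsilon>0$ the new weights $\lambda'_j$ still give a point $\ge QK_m$. Replace $K_{m+1+i}$ by

$$\sum_{j=m+1}^s\lambda'_jK_{\min(j+i,s)},\qquad 0\le i\le s-m-1 .$$

This gives a path, which is again at $a$ at date $s$. Since $L$ is convex, the dates $m+1,\dots,s$ now contribute at most

$$\alpha^{m+1}\sum_j\lambda'_ju_j\le(1-\varepsilon)\alpha^{m+1}u_{m+1}.$$

They previously contributed $\alpha^{m+1}u_{m+1}$, which is positive because $m+1<s$. This contradicts optimality.

### A.2 Proof of Proposition 2

Consider an optimal path with $|K_0|\le M$. All constants below are independent of the path, of $K_0$ and of $n$.

*Upper bound when $r>0$.* Put $\tilde L=1+L$. By A2 there is a $C$ with $c\le C\tilde L$. For $1\le m\le n$ let

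$$U_m=\sum_{j=m}^n\alpha^{j-m}\tilde L(K_j)+\alpha^{n-m}c(K_n).$$

If $0\le m<n$ and $K_m\to y$, then staying at $y$ from date $m+1$ on is feasible. Hence

$$(1-\alpha)U_{m+1}\le(1+\varepsilon_m)\tilde L(y),\qquad \varepsilon_m=C(1-\alpha)\alpha^{n-m-1},\tag{12}$$

where $\sum_m\varepsilon_m\le C$. Take $y=K_m$. For $m=0$ this bounds $U_1$, by A1. For $m\ge1$ it gives

$$U_m=\tilde L(K_m)+\alpha U_{m+1}\ge U_{m+1}/(1+\varepsilon_m).$$

So $\tilde L(K_m)\le U_m\le\exp(C)\,U_1\le\bar U$ for a constant $\bar U$.

*Upper bound when $r=0$.* A maximizer $a$ of $J$ is a peak, so $a\gg0$. The continuation $(Q^mK_0\vee a)_{m\ge1}$ is feasible and bounded, and it equals $a$ after a bounded number of periods. The minimal loss is thus at most a constant $\bar U$, and $L(K_m)\le\bar U$.

In both cases A2 gives $|K_m|\le R$ for a constant $R$.

*Lower bound.* Let $|x|\le R$ and let $x$ have a zero coordinate. By A3 there is a $y\gg Qx$ with $L(y)<L(x)$. Since $L$ is lower semicontinuous, there is an $\eta_x>0$ such that $x'\to y$ and $L(y)\le L(x')-\eta_x$ for all $x'$ near $x$. By compactness there are $\varepsilon,\eta>0$ with the following property: whenever $|x|\le R$ and $\min_ix^{(i)}\le\varepsilon$, some $y$ satisfies $x\to y$ and $L(y)\le L(x)-\eta$.

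Call a date $m\ge1$ *low* if $\min_iK_m^{(i)}\le\varepsilon$. If $r=0$, each low date contributes at least $\eta$ to the loss, so there are at most $\bar U/\eta$ of them.

If $r>0$ and $1\le m<n$, then $U_m-U_{m+1}=\tilde L(K_m)-(1-\alpha)U_{m+1}$. By (12) this is at least $-\varepsilon_m\bar U$ at every such date, and at least $\eta-\varepsilon_m\bar U$ at a low date. Summing shows that there are at most $1+(1+C)\bar U/\eta$ low dates.

Take an integer $\ell$ larger than the relevant bound. If $m\ge\ell$, one of the dates $m-\ell+1,\dots,m$ is not low. Hence $\varepsilon Q^\ell\mathbf 1\le K_m\le R\mathbf 1$, and this set lies in a box.

### A.3 Proof of Proposition 3

Take the path of Proposition 1. By Proposition 2 and (4), the entry and the exit each contain at most $2D^d$ dates $m\ge\ell$. Hence $s\le N-1$ and $\max(t,\ell)\ge n+1-2D^d$. Since $n\ge2N$, the second inequality gives $t\ge n-N+1$. The path is therefore equal to some $y\in B$ from date $N-1$ to date $n-N+1$.

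Let $a\in\mathcal A$ be the point chosen in a cell containing $y$. Then $y\to a\to y$ and $L(a)\le L(y)$. Replacing $y$ by $a$ at the dates $N,\dots,n-N$ gives another optimal path.

Now fix any $a\in\mathcal A$ and consider the paths that equal $a$ at these dates. Their loss is $L(a)\sigma_n$, plus the objective of (5), plus $\alpha^n$ times the objective of (6). The two objectives can be minimized independently. Together with (2), this proves parts 1 and 2.

Since $\alpha^n=1-r\sigma_n$, each finite expression in braces in (7) is affine in $\sigma_n$, and $\sigma_n$ increases with $n$. The set on which one of finitely many affine functions is largest is an interval. Some $a$ is maximizing for infinitely many $n$, hence for all large $n$. This proves part 3.

If $a\in\mathcal A$ is not a peak, fix $y\gg Qa$ with $L(y)<L(a)$. In (8), replace all stocks after date $N$ by $y$. The loss changes by

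$$\big(L(y)-L(a)\big)(\sigma_n-\sigma_N)+\alpha^n\big(c(y)-X_a\big).$$

As $\sigma_n-\sigma_N\ge(n-N)\alpha^n$, this is negative beyond a value of $n$ that does not depend on $K_0$. Part 4 follows because $\mathcal A$ is finite.

### A.4 Proof of Proposition 4

#### Upper bounds

The bound $2D^d$ follows from (4).

In the supermodular case, assign each point of the box to the cell containing it whose index $h$ is coordinatewise largest. Along a non-increasing path $h$ is non-decreasing, so it takes at most $d(D-1)+1$ values. Now apply (4).

For (9), let $m_1<\dots<m_H$ be the dates in $[1,s]$ at which the path lies in the box. We may assume $H\ge3$. Let $Z_j$ be the set of points of $\mathbb R^d_+$ that lie below some convex combination of $K_{m_j},\dots,K_{m_H}$. It is compact and convex, and it contains both $Z_{j+1}$ and $qK_{m_j}+\delta Z_{j+1}$.

Almost every point of the latter set is $\gg qK_{m_j}$. If $j\le H-2$, then $m_j\le s-2$, so by Proposition 1(3) no point of $Z_{j+1}$ is $\gg qK_{m_j}$. Therefore

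$$\operatorname{vol}Z_j\ge(1+\delta^d)\operatorname{vol}Z_{j+1},\qquad j\le H-2 .$$

Since $[0,q^Db]\subset Z_{H-1}$ and $Z_1\subset[0,b]$, we get $(1+\delta^d)^{H-2}\le q^{-dD}$, which is (9).

#### Examples for parts 1 and 2

We describe a point $x$ of the box by its *depth* $w\in[0,D]^d$, where $x^{(i)}=q_i^{w^{(i)}}b^{(i)}$.

For part 1 put $P=D^d$ and $S=2P$. List $\{0,\dots,D-1\}^d$ in increasing lexicographic order as $w_1,\dots,w_P$. Let $x_j$ have depth

$$w_{\lceil j/2\rceil}+\frac{\lfloor j/2\rfloor}{P}\,\mathbf 1,\qquad 1\le j\le S .$$

For part 2 put $S=2d(D-1)+2$ and let $x_1$ have depth $0$. At each of the $S-1$ following steps every coordinate of the depth increases by $1/S$, except that at an even-numbered step one coordinate increases by $1$ instead. Each coordinate is chosen for this $D-1$ times.

In both cases no coordinate of the depth increases by more than $1$ in one step, and some coordinate increases by more than $1$ between $x_i$ and $x_j$ when $j\ge i+2$. So $x_1\to\dots\to x_S$ is direct. The points are distinct, $x_1\gg x_j$ for $j>1$, and $x_j\gg x_S$ for $j<S$.

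Let $\psi$ be either $\psi(j)=S-j$, or $\psi(j)=\varepsilon(j-1)$ with $0<\varepsilon\le1$. Take $\Gamma>S^2+c(x_1)$. We construct $L$ with $L(x_j)=\psi(j)$ and $L\ge\Gamma$ elsewhere, and we define the payoff by $J=-L$.

For part 1 put $L(K)=\Gamma+|K-x_1|$ away from the points $x_j$. Then A1 and A2 hold. So does A3, since moving a boundary point a small fraction of the way toward $x_1$ lowers $L$.

For part 2 choose continuous non-increasing functions $\phi_i:\mathbb R_+\to[1,S]$ with $\phi_i(x_j^{(i)})=j$. Let $\chi_i(\xi)=0$ if $\xi$ is one of the numbers $x_j^{(i)}$, and $\chi_i(\xi)=1+\xi$ otherwise. Put

$$L(K)=\psi\big(\phi_1(K^{(1)})\big)+\Gamma\sum_{i=1}^d\Big(\big|\phi_i(K^{(i)})-\phi_1(K^{(1)})\big|+\chi_i(K^{(i)})\Big).$$

Each term depends on one coordinate, or is a convex function of the difference of two non-increasing functions of single coordinates. Hence $L$ is submodular. Assumptions A1 and A2 hold. Raising each zero coordinate to $x_S^{(i)}$ leaves the $\phi_i$ unchanged and lowers $L$, which gives A3.

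*Entry.* Take $\psi(j)=S-j$ and $K_0=Q^{-1}x_1$. The only $x_j$ that can follow $K_0$ is $x_1$. As long as a path remains among the $x_j$, its index at date $m$ is therefore at most $m$. The path $x_{\min(m,S)}$ is thus the unique best among those that never leave the $x_j$.

A path that first leaves them at date $m$ has done no better before that date, and then pays at least $\alpha^m\Gamma$. This exceeds the whole remaining loss of the proposed path, which is at most $\alpha^m(S^2+c(x_S))$.

*Exit.* Take $\psi(j)=\varepsilon(j-1)$ and $K_0=x_1$. The proposed path has loss at most $\alpha^n(c(x_S)+\varepsilon S^2\alpha^{-S})$. For small $\varepsilon$ this is less than $\alpha^n\min_{j<S}c(x_j)$, and hence less than $\alpha^n\Gamma$. An optimal path therefore remains among the $x_j$ and ends at $x_S$. By directness its index at date $n-i$ is at least $\max(S-i,1)$. Since $\psi$ is strictly increasing, the proposed path is the only optimum.

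#### A convex interpolation

Both concave examples use the following construction. It is an elementary form of the known technique of building a convex function from nested level sets (see Daniilidis, Ley and Sabourau, 2010).

Let $x_j\gg0$ and $g_j\in\mathbb R^d$ be given, for $j$ running from $0$ or $1$ to $S$. Suppose that $g_S=0$ and

$$g_j\cdot(x_h-x_j)<0\quad\text{for }j<h\le S.\tag{13}$$

In particular the points are distinct. Consider the convex function

$$F(K)=\max_j\ \varepsilon^j\big[\kappa+\kappa|K-x_j|+g_j\cdot(K-x_j)\big].$$

Fix $\kappa>0$ so small that the $j$th bracket is non-positive at $x_h$ whenever $h>j$. For all sufficiently small $\varepsilon>0$, the terms with $j>h$ are at most $\varepsilon^h\kappa$ at $x_h$. Then $F(x_h)=\varepsilon^h\kappa$ for every $h$, and so

$$F(K)-F(x_j)\ge\varepsilon^j\big[\kappa|K-x_j|+g_j\cdot(K-x_j)\big]\quad\text{for all }K,j.\tag{14}$$

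For $\Lambda>0$, the net profit $J=-\Lambda F$ defines a continuous concave payoff. By (14) with $j=S$, it satisfies A2 and $x_S$ is its only maximizer. For $x\ne x_S$ the point $qx+\delta x_S\gg qx$ has a larger net profit than $x$, so A3 holds.

#### Example for part 3

Let $\nu=\lfloor d/(2\Omega)\rfloor$. We use the greedy code of Gilbert (1952). The number of words in $\{1,\dots,\Omega\}^\nu$ that agree with a given word in more than $q\nu/4$ places is at most

$$2^\nu\Omega^{\nu-q\nu/4}\le2^{-\nu}\Omega^\nu .$$

We can therefore select $2^\nu$ words, any two of which agree in at most $q\nu/4$ places.

Identify a word with its graph, a subset of $\{1,\dots,\nu\}\times\{1,\dots,\Omega\}$. Place two disjoint copies of this product among the $d$ goods. List the selected sets alternately from the two copies, and extend the list with period $T=2^{\nu+1}$. We obtain sets $A_m$ of size $\nu$ with

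$$A_m\cap A_{m+1}=\emptyset,\qquad \#(A_m\cap A_h)\le q\nu/4\quad\text{unless }h\equiv m\pmod T .$$

Put $b_m=q^{2m/T}$, so that $qb_{m-1}\le b_m\le b_{m+1}/q$. Define

$$x_m^{(i)}=\begin{cases}b_{m+1}/q,&i\in A_{m+1},\\ b_m,&i\in A_m,\\ qb_{m-1},&\text{otherwise.}\end{cases}$$

Then $x_m\ge qx_{m-1}$, with equality on $A_m$. For $S=(D-2)2^\nu$, the points $x_1,\dots,x_S$ lie in $[q^{D-1},q^{-1}]^d$, a box of depth $D$.

For $1\le m<S$ let $g_m$ be the uniform probability vector on $A_m$, so that $g_m\cdot x_m=b_m$. Let $h>m$. If $h+1\ge m+T$, every coordinate of $x_h$ is at most $qb_m$. Otherwise at most a fraction $q/2$ of $A_m$ lies in $A_h\cup A_{h+1}$, and

$$g_m\cdot x_h\le b_m\Big[q+\frac q2\Big(\frac1q-q\Big)\Big]=b_m\Big(1-\frac{\delta^2}2\Big).$$

So (13) holds. Take $J=-\Lambda F$ with $\varepsilon<\kappa$, and $K_0=x_0$.

For any path with $n\ge S$ put $\Delta_m=K_m-x_{\min(m,S)}$, so that $\Delta_0=0$. For $1\le m<S$, feasibility on $A_m$ gives

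$$g_m\cdot\Delta_m\ge q\,g_m\cdot\Delta_{m-1}\ge-|\Delta_{m-1}|.$$

By (14), the loss of the path exceeds that of $x_{\min(m,S)}$ by at least

$$\Lambda(\kappa-\varepsilon)\sum_{m=1}^n\alpha^m\varepsilon^{\min(m,S)}|\Delta_m|-\alpha^nc(\mathbf 1)|\Delta_n| .$$

Choose $\Lambda$ with $\Lambda(\kappa-\varepsilon)\varepsilon^S>c(\mathbf 1)$. The excess is then positive unless every $\Delta_m$ is zero.

#### Example for part 4

Here the index $j$ runs backward from the last date. Put $e=d-2$ and $f=d-4$. The first $e$ goods will trace a long curve, and the last two will serve as clocks.

*The curve.* We need a large set in which each point exceeds every earlier one in at least two coordinates, a property studied by Gowers and Long (2021). Let

$$V=\Big\{w\in\mathbb R^e:\ \sum_iw^{(i)}=\sum_ii\,w^{(i)}=\sum_ii^2w^{(i)}=0\Big\},$$

a space of dimension $f-1$. Every non-zero $w\in V$ has at least two positive coordinates. Indeed, if $w^{(i)}\le0$ for all $i\ne i_0$, then $\sum_i(i-i_0)^2w^{(i)}=0$ forces these coordinates to vanish, and then $w=0$.

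Let $\Psi:\mathbb R^f\to\mathbb R^e$ be linear, sending the first $f-1$ unit vectors to a basis of $V$ and the last one to $\mathbf 1$. If $w\neq0$ and $w^{(f)}\ge0$, the second largest coordinate of $\Psi w$ is positive. Fix $G$ with $q^{-G}\delta>2(e-1)$. By compactness and homogeneity we can multiply $\Psi$ by a constant so that

$$|w|\ge1,\ w^{(f)}\ge0\ \Longrightarrow\ \text{two coordinates of }\Psi w\text{ are at least }G+2e.\tag{15}$$

For an integer $R\ge2$, let $\zeta:[0,R^f-1]\to\mathbb R^f$ be the usual back-and-forth lattice curve through $\{0,\dots,R-1\}^f$. It has unit speed, visits each lattice point once, and has a non-decreasing last coordinate. Put $\zeta(\xi)=\zeta(0)$ for $\xi<0$. Points whose non-negative parameters differ by at least $3$ lie on disjoint lattice edges, so they are at distance at least $1$.

Choose a multiple $\tau$ of $3$, depending only on $d$ and $\delta$, so large that the vectors $b_j=\Psi\zeta(3j/\tau)$ satisfy $|b_j-b_{j-1}|\le1$. Put $S=\tau(R^f-1)/3$.

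*The stocks.* For $j\le S$ define $y_j\in\mathbb R^d$ by

$$y_j^{(i)}=b^{(i)}_{j-\rho}+\rho\quad\text{with }\rho=(j-i)\bmod e,\qquad 1\le i\le e,$$

$$y_j^{(e+1)}=j\bmod2\tau,\qquad y_j^{(e+2)}=(j+\tau)\bmod2\tau .$$

For $i\le e$ we have $0\le y_j^{(i)}-b_j^{(i)}\le2e$. Let $I_j$ be the set of the $e-1$ indices $i\le e$ with $i\not\equiv j\pmod e$. Let $\iota(j)$ be the index of the clock whose value in $y_j$ lies in $[1,\tau]$. Then $y_j\le y_{j-1}+\mathbf 1$, with equality on $I_j\cup\{\iota(j)\}$.

Put $x_j^{(i)}=q^{-y_j^{(i)}}$. Then $x_{j-1}\ge qx_j$, with equality on $I_j\cup\{\iota(j)\}$. Define a non-negative vector $p_j$ supported on this set by

$$p_j\cdot K=\Big(1-\frac\delta2\Big)\frac{K^{(\iota(j))}}{x_j^{(\iota(j))}}+\frac{\delta}{2(e-1)}\sum_{i\in I_j}\frac{K^{(i)}}{x_j^{(i)}} .$$

We have $p_j\cdot x_j=1$. We claim that $p_j\cdot x_h>1$ for $0\le j<h\le S$.

- If $h-j<\tau$, the clock $\iota(j)$ has risen by at least $1$. The first term alone is then at least $(1-\delta/2)/q>1$.
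- If $h-j\ge\tau$, then by (15) two coordinates of $b_h-b_j$ are at least $G+2e$. One of them has its index $i$ in $I_j$, and $y_h^{(i)}-y_j^{(i)}\ge G$. The corresponding term alone exceeds $1$.

Replace $p_0$ by a strictly positive vector so close to it that $p_0\cdot(x_h-x_0)>0$ still holds for all $h>0$. Next multiply the $i$th coordinate of every $x_j$, and divide that of every $p_j$, by one positive constant for each $i$. Choose these constants so that $p_0\cdot K=c(K)$. Finally normalize $p_1,\dots,p_{S-1}$ to have coordinate sum $1$. The relations between $x_{j-1}$ and $x_j$ are unchanged, and (13) holds with $g_j=-p_j$ for $0\le j<S$.

*Optimality.* Take $J=-F$ with $\varepsilon<\alpha q\kappa$, and $K_0=x_S$. Let $n\ge S+1$. The proposed path is $K_{n-j}=x_{\min(j,S)}$. For any path put $\Delta_j=K_{n-j}-x_{\min(j,S)}$. For $1\le j<S$, feasibility on the support of $p_j$ gives

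$$p_j\cdot\Delta_j\le|\Delta_{j-1}|/q .$$

Apply (14) at each date. The term $-p_0\cdot\Delta_0$ cancels the change in the terminal cost. The loss of the path thus exceeds that of the proposed path by at least

$$\Big(\kappa-\frac{\varepsilon}{\alpha q}\Big)\sum_{j=0}^{n-1}\alpha^{n-j}\varepsilon^{\min(j,S)}|\Delta_j| .$$

Hence the payoff forces an exit of length $S+1\ge R^f$.

Each coordinate of the $y_j$ ranges over an interval of length at most $C_1R$, with $C_1$ depending only on $d$ and $\delta$. For $D\ge2C_1$ take $R=\lfloor D/C_1\rfloor$. The $x_j$ then lie in a box of depth $D$, and $R^f\ge(D/(2C_1))^{d-4}$. This proves part 4 with $C=2C_1$.

### A.5 Proof of Proposition 5

*Part 1.* The path is non-increasing from date $1$. A purchase at date $m\ge1$ therefore means

$$qK_m<K_{m+1}\le K_m<K_{m+1}/q .$$

Raising $K_m$ alone to any value in $[K_m,K_{m+1}/q]$ is feasible. So is lowering $K_{m+1}$ alone to any value in $[qK_m,K_{m+1}]$. Neither change increases the terminal cost, so neither can increase $J$. A maximizer of $J$ on $[K_{m+1},K_m]$ is therefore a maximizer on $[qK_m,K_{m+1}/q]$, and it is interior to that interval.

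*Part 2.* By A1–A3, $K^*$ is the only global maximizer of $J$. The function $J$ is strictly decreasing on $[K^*,\infty)$. Indeed, if $K^*\le x<x'$ and $J(x)\le J(x')$, the maximum of $J$ on $[x,\infty)$ is attained at a point larger than $x$, which would be a second local maximizer.

Take the path of Proposition 1 and put $y=K_n$. Feasibility gives $q^mK_0\le K_m\le q^{m-n}y$.

- If $K_m<K^*$, part 1 excludes purchases from date $m$ on, so $K_m=q^{m-n}y$.
- If $K_m>K^*$, part 1 excludes purchases at dates $1,\dots,m-1$. A purchase at date $0$ is excluded too, since slightly lowering $K_1>K^*$ would reduce the loss. So $K_m=q^mK_0$.

In both cases, and also when $K_m=K^*$, formula (10) holds. At $m=n$ it shows that $y$ lies in $Y=[q^nK_0,\max\{K^*,q^nK_0\}]$.

Conversely, for any $y\in Y$, formula (10) defines a path ending at $y$, because maxima and minima of feasible sequences are feasible. Since $L(K^*)=0$ and $q^mK_0\le q^{m-n}y$, its loss is

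$$\sum_{m=1}^n\alpha^mL\big(\max\{q^mK_0,K^*\}\big)+\alpha^n\Phi_n(y).$$

The function $\Phi_n$ is lower semicontinuous and strictly increasing on $[K^*,\infty)$. Its minimizers on $[q^nK_0,\infty)$ therefore exist and lie in $Y$. This proves part 2.

*Part 3.* Since $L(0)>0$, there is an $\varepsilon\in(0,K^*)$ with $L\ge L(0)/2$ on $[0,\varepsilon]$. Choose an integer $h$ with $hL(0)/2>\beta qK^*$. For $h\le n\le\infty$ and $y\le\varepsilon q^h$ we have

$$\Phi_n(y)>\beta qK^*=\Phi_n(K^*).$$

Choose $n_0\ge h$ with $\varepsilon q^{h-n_0}\ge K^*$. For $n\ge n_0$ the functions $\Phi_n$ and $\Phi_\infty$ coincide on $[\varepsilon q^h,\infty)$. They therefore have the same minimizers on $[0,\infty)$, and these lie in $(0,K^*]$. Part 3 now follows from part 2.
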